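# Near-Optimal Query Complexity for Approximating Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a subpolynomial factor, how many symbols must be read to estimate the edit distance between two arbitrary strings. For strings of length $d$ at distance $R\ge1$, our randomized adaptive algorithm returns a $(1+o(1))$-approximation using $d^{o(1)}(d/R+\sqrt d)$ queries in expectation. The bound is on queries, not on running time. It matches, up to the factor $d^{o(1)}$, the lower bound of [Andoni-Nguyen, SODA'10], who attained that bound for non-repetitive strings (Ulam distance).

We also show that the extra factor cannot be polylogarithmic. For large $R\le d^{1/3}$, constant-factor approximation on binary strings requires $(d/R)\cdot2^{\Omega(\log R/\log\log R)}$ queries. Thus edit distance is strictly harder than Ulam distance in this model, but only by a subpolynomial factor.

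## 1 Introduction

The edit distance $\mathrm{ed}(X,Y)$ is the least number of insertions, deletions and substitutions of single symbols that turn $X$ into $Y$. For long strings, a basic question is how much of them must be read in order to estimate it. We study this question for algorithms that pay for every symbol they read from either string.

The answer is known for the Ulam metric, in which no symbol repeats within a string. Andoni and Nguyen [AN10] showed that $\tilde\Theta(d/R+\sqrt d)$ queries are necessary and sufficient for a constant approximation, where $d$ is the length and $R$ the distance. Naumovitz, Saks and Seshadhri [NSS17] improved the factor to $1+\varepsilon$ for the version without substitutions.

In [AN10], the Ulam metric is proposed as a step towards general strings, with the remark that no known lower bound separates the two problems. This leaves open how much repetition really costs. We show that it costs a subpolynomial factor at every distance, and that at some distances it costs more than any polylogarithmic factor.

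**Theorem 1.1. (Upper bound)** *There is a randomized adaptive algorithm that, given query access to $X,Y\in\Sigma^d$ over any alphabet, outputs with probability at least $2/3$ a number between $R=\mathrm{ed}(X,Y)$ and $(1+o(1))R$, as $d\to\infty$. Its expected number of queries is*
$$d^{\,O(\log\log\log d/\log\log d)}\cdot\Big(\frac d{R+1}+\sqrt d\Big).$$
*Computation between queries is not charged.*

**Theorem 1.2. (Lower bound)** *There is a constant $c_0>0$ such that the following holds for all large $R$ and all $d\ge R^3$. Distinguishing $\mathrm{ed}(X,Y)\le R$ from $\mathrm{ed}(X,Y)\ge c_0R\log R/\log\log R$, for $X,Y\in\{0,1\}^d$ and with success probability $2/3$, requires $(d/R)\cdot2^{\Omega(\log R/\log\log R)}$ queries.*

At $R=d^{1/3}$, the two theorems determine even the exponent of the subpolynomial factor, up to a factor $O(\log\log\log d)$.

The first sublinear algorithms for general strings had polynomial approximation factors [BEK+03, GKS19, KS20]. A subpolynomial factor is achievable with $d^{1+o(1)}/\sqrt R$ non-adaptive queries, and non-adaptive algorithms cannot do much better [GKKS22]. It is also achievable in time $O(d/R+R^{2+o(1)})$ [BCFK24], improving on [BCFN22].

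The authors of [BCFK24] ask two questions. Is a subpolynomial factor possible in time $d^{o(1)}(d/R+\sqrt d)$? Is a constant factor possible in time $d^{o(1)}(d/R+\mathrm{poly}(R))$? Theorem 1.1 answers the query versions of both at once, with factor $1+o(1)$. The approximation schemes of [MR26, Ope26] reach factor $1+\varepsilon$, the latter in almost linear time, but they are not sublinear algorithms.

Andoni, Krauthgamer and Onak [AKO10] separated edit distance from Ulam distance in the *asymmetric* model, where $Y$ is known in advance. They asked for a separation when both strings must be queried, and Theorem 1.2 gives one. Our proof also improves their polylogarithmic approximation in the asymmetric model.

**Corollary 1.1.** *If $Y$ is known, then $d^{1+o(1)}/(R+1)$ expected queries to $X$ suffice for a $(1+o(1))$-approximation of $R$.*

### 1.1 Overview of techniques

The algorithm of [AN10] locates the optimal alignment at many points and so splits the distance into a sum. Repetitive strings can have many competing alignments, and this step fails for them. Both of our results come from understanding these competitors.

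**Lower bound.** We hide sparse periodic patterns in a string of zeros, so that finding one costs about $d/R$ queries. A pattern reveals the shift between the strings only modulo its period. The patterns are the leaves of a tree, and each internal node adds a small random shift, as in [AKO10]. We choose the periods so that one child reveals nothing about the phase of its parent, while the children together enforce it. The number of patterns that must be found then doubles at each level.

**Upper bound.** There are three steps. The first is a coarse tester (Section 6). It uses the tree distance and precision sampling of [AKO10], with sliding windows in the spirit of [OR07]. Smooth windows make the tree distance almost a metric, so the cheap shifts of a block behave like a coset of a group. As a result, only polylogarithmically many children of a node must be examined at all shifts. We find them by a loop resembling Clarkson's [Cla95]. The other children are checked at a cost that adapts to their local distance, as in [AN10].

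The second step improves an estimate by sampling pieces of $X$ (Section 5). Here we build on ideas of [Ope26], which in turn relate to the multiscale deviation bound of [MR26]. The borrowed ideas are refinement in passes, narrow bands of alignments obtained from a telescoping variance, and optimistic online learning [RS13] on decreasing estimates. We need a version that inspects very few pieces. We obtain it by defining every estimate as the expectation of a cheap random variable.

The third step limits the shifts at which a sampled piece is examined (Section 4). We cover all plausible optimal alignments by boxes of small total area. The relevant shifts may still be scattered, but the neighborhoods of any two nearly perfect matches of a piece are copies of each other. So a single short interval of shifts suffices.

The recursion stops at distances near $\mu=\max(1,R/\sqrt d)$. There we read the sampled pieces of $X$ in full, for about $\mu d/R$ queries. We then sample $Y$ with the roles of the strings exchanged, for about $d/R+R/\mu$ queries.

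## 2 Preliminaries and Notation

We assume that $d$ is large, and extend all strings by blanks in both directions. Logarithms are binary. A quantity is *negligible* if it is $d^{-\omega(1)}$, and *w.h.p.* means except with negligible probability. All positions and shifts that arise are $O(d^2)$, so we take union bounds over them freely. We write polylog for $(\log d)^{O(1)}$.

Consider the graph whose vertices are pairs $(x,s)$ of a position and a *diagonal*. Its edges are:

- $(x,s)\to(x,s\pm1)$ and $(x-1,s)\to(x,s-1)$, of cost 1;
- $(x-1,s)\to(x,s)$, of cost 0 if $X[x]=Y[x+s]$ and cost 1 otherwise.

A *state* is a pair $q=(s,s')$ of diagonals. For an interval $I=(x,x']$, let $F_I(q)$ be the distance from $(x,s)$ to $(x',s')$. Then
$$F_I(s,s')=\mathrm{ed}\big(X(x,x'],\,Y(x+s,x'+s']\big)$$
if $x+s\le x'+s'$, and $F_I(s,s')=s-s'$ otherwise. Indeed, these values are attained by paths, and along any edge they increase by at most its cost.

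A *table* is a function $T$ on states that is 1-Lipschitz in the norm $\|\cdot\|=\|\cdot\|_1$ and satisfies $T(s,s')\ge|s-s'|$. Tables are closed under minima and under the product
$$(T\otimes T')(s,s')=\min_z\big(T(s,z)+T'(z,s')\big).$$
Each $F_I$ is a table with $F_I(s,s')\le|s-s'|+|I|$. For consecutive intervals, $F_{I\cup I'}=F_I\otimes F_{I'}$. A known bound $F_I(q')\le c$ yields the table $q\mapsto c+\|q-q'\|$, which is at least $F_I$. We call it the *cone* of the bound.

Sections 3–5 use the parameters
$$\lambda=\lceil\log\log d\rceil,\qquad\epsilon=\lambda^{-5},\qquad\beta=\lambda^{-8},\qquad\eta=2^{-10\lambda},$$
$$b=2^{\lfloor\lambda/20\rfloor},\qquad\kappa=b^{-2},\qquad\gamma=b^{-3},\qquad D=\Big\lceil\frac{\log d}{\lambda^3\log b}\Big\rceil,\qquad B=b^D.$$
Thus $b$ exceeds every fixed power of $\lambda$, $D\ge b^{15}$, and $B=d^{\Theta(1/\lambda^3)}$. The symbol $\Lambda$ denotes a quantity of order $\lambda^{O(D)}$. It absorbs polylogarithmic factors and factors $2^{O(\lambda^2)}$.

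## 3 Distance Estimation for Edit Distance

In this section we derive Theorem 1.1 from two lemmas, which are proved later.

Fix $\mu\ge1$. A *task* $(I,W,c)$ consists of an interval $I$ of positions, an interval $W$ of diagonals called the *window*, and a threshold $c\ge\mu$. We write $|W|=\max W-\min W$.

An *$A$-tester* accepts a set of states in $W^2$. W.h.p., it accepts all $q$ with $F_I(q)\le c/A$ and none with $F_I(q)>c$. It never accepts a state with $|s-s'|>c$. It has *overhead* $K$ if the following two conditions hold.

- **(X)** Given $I$ and $c$, its coins determine a set of expected size at most $K\mu|I|/c$ that contains all its queries to $X$, whatever $W$ is.
- **(Y)** For each $W$, its expected number of queries to $Y$ is at most $K\Phi$, where
$$\Phi=\frac{|I|}c+\min\Big(B^2,\frac{|I|}c\Big)\cdot\frac{|W|+c}\mu.$$

To maintain (X) under recursion, we give each call an *address*. This is the chain of procedures and arguments that led to it, with the windows omitted. Calls with the same address share their coins, and different addresses have independent coins. There will be $d^{O(1)}$ addresses.

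A task is *easy* if $|I|\le\epsilon c$ or $c\le B^4\mu$. The two lemmas handle the tasks that are not easy.

**Lemma 3.1. (CoarseTest)** *There is a $2^{O(\lambda^2)}$-tester with overhead $d^{O(1/\lambda)}$ for tasks that are not easy.*

**Lemma 3.2. (Refine)** *Suppose that intervals of length at most $B^{h-1}$ have an $A$-tester with overhead $K$ and an $\alpha$-tester with overhead $K'$, where $1\le A\le2^{O(\lambda^2)}$ and $1\le\alpha\le4A$. Let $\alpha'=(1+\epsilon)\alpha+36\epsilon A$. Then tasks with $|I|\le B^h$ that are not easy have an $\alpha'$-tester with overhead $B^{O(1)}K+\Lambda K'$. This remains true if only (X) is assumed and only (X) is concluded.*

*Proof of Theorem 1.1 and Corollary 1.1.* Suppose first that easy tasks have an $\alpha_0$-tester with $\alpha_0\le2$ and overhead $K_0$. We define testers $\mathcal T_{p,h}$ for $|I|\le B^h$, all of which use it on easy tasks. For $h=0$ every task is easy. On the other tasks, $\mathcal T_{0,h}$ is CoarseTest. For $p\ge1$, $\mathcal T_{p,h}$ is Refine, with $\mathcal T_{p-1,h-1}$ as the $A$-tester and $\mathcal T_{p,h-1}$ as the $\alpha$-tester.

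Only heights $h=O(\lambda^3)$ occur. So if $A_{p-1}$ is a valid factor for pass $p-1$, then a valid factor for pass $p$ is
$$A_p=(1+O(\lambda^{-2}))\,\alpha_0+O(\lambda^{-2})\,A_{p-1}.$$
After $p=O(\lambda^2)$ passes, the factor is $(1+O(\lambda^{-2}))\alpha_0$. The overhead is at most
$$B^{O(p)}\Lambda^h\,d^{O(1/\lambda)}K_0=d^{O(\log\lambda/\lambda)}K_0.$$

We now solve the easy tasks. If $|I|\le\epsilon c$, we accept when $|s-s'|+|I|\le c$, making no queries. Otherwise we read $X[I]$, which satisfies (X) with overhead $B^4$.

One way to finish is to read all of $Y$. The construction above then gives a *one-sided* tester, with factor $1+O(\lambda^{-2})$, that satisfies only (X).

To satisfy (Y) as well, we finish differently. Only an interval of $Y$ of length $|I|+|W|$ is relevant. If $c\le\log^3d$, we read it. Otherwise we run the one-sided tester on each of its dyadic subintervals, with $\mu=1$ and with the known string $X[I]$ in the role of $Y$. We use thresholds from $\epsilon c/\log^2d$ to $2c$, spaced by factors $1+\epsilon$. The expected number of queries to $Y$ is
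$$d^{O(\log\lambda/\lambda)}\,\frac{|I|+|W|}c\le d^{O(\log\lambda/\lambda)}\,\Phi.$$
Every relevant substring of $Y$ is a union of $O(\log d)$ dyadic intervals. Taking products of the resulting tables, we get an upper bound on each $F_I(q)$. When $F_I(q)\le c$, this bound is at most $F_I(q)+O(\lambda^{-2}c)$. Hence $\alpha_0=1+O(\lambda^{-2})$. Applying the construction a second time gives a $(1+O(\lambda^{-2}))$-tester with overhead $d^{O(\log\lambda/\lambda)}$.

Finally, we run the task $((0,d],\{0\},c)$ for $c=d(1+\epsilon)^{-k}$ and $k=1,2,\dots$, with $\mu=\max(1,c/\sqrt d)$. At the first rejection we output $(1+\epsilon)c$. If $c$ falls below 1, we read both strings. Each task costs $d^{O(\log\lambda/\lambda)}(d/c+\sqrt d)$ expected queries. W.h.p. the output is correct and every threshold used is at least $R/(1+\epsilon)$. No execution needs more than $2d$ queries, so the theorem follows. The corollary follows in the same way from the one-sided tester with $\mu=1$. ∎

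## 4 Refining the Approximation Factor

We cut $I$ into $B$ pieces of nearly equal length. They are the leaves of a complete $b$-ary tree of depth $D$, and $F_v$ denotes the table of the interval of node $v$. Every node counts as its own ancestor.

Let $C\ge B^4$ be a power of two. A *scale* is a power of two that is at least $C/B^3$. Suppose that for each leaf $i$ we know a table $S_i\ge\max(F_i,C/B^3)$, called its *seed*. For an internal node $v$, let $S_v$ be the product of the seeds of its children.

Fix a state $q$ and a shortest path for it. The path assigns a state $q_v=(s,s')$ to each node. Put
$$f_v=F_v(q_v),\qquad\sigma_v=S_v(q_v),\qquad\theta_v=(s'-s)/\sigma_v\in[-1,1].$$
The costs $f_v$ are additive. We call the path *affordable* if its leaves satisfy $\sum_i\sigma_i\le C/2$. For an internal node $v$ with children $i$, put
$$\Sigma_v=\sum_i\sigma_i\ge\sigma_v,\qquad Q_v=\sum_i\sigma_i(\theta_i-\theta_v)^2.$$
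The node is *bad* if $\Sigma_v-\sigma_v+Q_v>\gamma^2\sigma_v$, and *good* otherwise. A child $i$ of $v$ is *rough* if $v$ is bad or $|\theta_i-\theta_v|>\gamma$.

**Lemma 4.1.** *For an affordable path, $\sum_{v\text{ bad}}\Sigma_v\le3b^6C$. Moreover, there is an antichain $\mathcal U$ of nodes with*
$$\sum_{v\in\mathcal U}\sigma_v\le(1+3\beta)\sum_{v\in\mathcal U}f_v+2C/b$$
*and the following property. Call a node* live *if it has no ancestor in $\mathcal U$. Every live node $v$ has $|\theta_v|\le1-2\beta$ and at most $D/b$ rough ancestors. If it is internal, it also has $\Sigma_v\le b\sigma_v$.*

*Proof.* The differences $\Sigma_v-\sigma_v$ telescope to at most $C/2$. Since $\sum_i\sigma_i\theta_i=\sigma_v\theta_v$, we have
$$Q_v=\sum_i\sigma_i\theta_i^2-\sigma_v\theta_v^2+\theta_v^2(\Sigma_v-\sigma_v),$$
so $\sum_vQ_v\le C$. A bad node has $\Sigma_v\le2\gamma^{-2}(\Sigma_v-\sigma_v+Q_v)$, which gives the first claim. It also follows that the rough nodes have total $\sigma$ at most $4b^6C$.

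By averaging, there is a $j\le D/b$ such that the rough nodes with exactly $j$ rough ancestors have total $\sigma$ at most $C/b$. Mark these nodes. Also mark the nodes with $\Sigma_v>b\sigma_v$, whose total $\sigma$ is at most $C/b$. Finally, mark the nodes with $|\theta_v|>1-2\beta$, which satisfy $\sigma_v\le f_v/(1-2\beta)$. Let $\mathcal U$ consist of the topmost marked nodes. ∎

A *scaling* of the path assigns scales to the root and to the children of live nodes. It must have $c_{\rm root}=C$ and, for each child $i$ of a live node $v$,
$$\max(2\sigma_i,\ \kappa c_v)\le c_i\le4\sigma_i+3\kappa c_v.\tag{1}$$
By induction, the scales on each level sum to at most $3C$. In particular, each is at most $2C$.

The next lemma chooses the pieces to examine. It is proved in Section 5.

**Lemma 4.2. (Estimate)** *For each leaf $i$ and scale $g$, let $H_{i,g}$ be a fixed, unknown table with $F_i\le H_{i,g}\le S_i$. There is a procedure that inspects a random set of these tables. The set depends only on $C$ and the coins, and contains $H_{i,g}$ with probability at most $\Lambda g/C$. For each state $q$, the procedure outputs a number $\hat F(q)$ that w.h.p. satisfies $\hat F(q)\ge\min(F_I(q),C)$. If $q$ has an affordable shortest path, then for some scaling of that path, w.h.p.,*
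$$\hat F(q)\le\sum_{v\in\mathcal U}\sigma_v+\sum_{\text{live leaves }i}H_{i,c_i}(q_i)+\epsilon C.$$

The following lemma chooses the diagonals to examine. It is proved in Section 4.2. For $1<i<B$, call a diagonal $z$ *free for $(i,g)$* if $(S_{i-1}\otimes S_i\otimes S_{i+1})(z,z)\le2\eta g$.

**Lemma 4.3. (Radii)** *Let $W_0$ be an interval of $w_0=2^kC$ diagonals. From the seeds alone, one can compute numbers $\Delta_{i,g}\in\{0\}\cup[g,\infty)$ for all leaves $i$ and scales $g\le2C$, with*
$$\sum_i\Delta_{i,g}\le\Lambda w_0C/g.$$
*Consider any affordable path that starts in $W_0$, any scaling, and any live leaf $i$, and put $g=c_i$. Then $\Delta_{i,g}>0$. Moreover, either $\Delta_{i,g}\ge w_0$, or some diagonal free for $(i,g)$ is within $\Delta_{i,g}$ of the first diagonal of $q_i$.*

### 4.1 Proof of Lemma 3.2

Call the task *sparse* if $|I|\ge B^2c$. Let $C$ be the least power of two that is at least $6Ac/\alpha'$. Then $c<C\le12Ac$. Let $W^+$ be $W$ extended by $c$ on both sides. The procedure is given in Figure 1. All thresholds that it passes down are at least $\mu$.

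> **Procedure Refine$(I,W,c)$**
>
> 1. If the task is sparse, cover $W$ by windows of length at most $|I|/(10B)$ that overlap by $c$. Treat each of them separately as $W$.
> 2. On each piece $i$, run the $A$-tester with window $W^+$ and all thresholds $2^kc/B^2\le2Ac$, for $k\ge0$. Let $S_i$ be the minimum of the resulting cones and of $|s-s'|+|\text{piece }i|+c/B^2$.
> 3. Compute the radii $\Delta_{i,g}$ for a shortest admissible interval $W_0\supseteq W$.
> 4. Run Estimate. When it inspects $H_{i,g}$, return the minimum of $S_i$ and the cones obtained below, if any. Use the $\alpha$-tester on piece $i$, with all thresholds $(1+\epsilon)^k\eta g\le g$, for $k\ge0$. Make no calls if $g>2C$.
>    - (a) If the task is not sparse, or $\Delta_{i,g}\ge w_0$, use the window $W^+$.
>    - (b) Otherwise, if $\Delta_{i,g}>0$ and some $z$ is free for $(i,g)$, use the window $[z-2\Delta_{i,g},z+2\Delta_{i,g}]$. If $(z+u,z+u')$ is accepted at threshold $g'$, record the bound $g'+12\eta g$ at $(z'+u,z'+u')$ for every free $z'$.
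> 5. Accept the states in $W^2$ with $|s-s'|\le c$ and $\hat F\le c$.

*Figure 1: One refinement step.*

**Correctness.** We first justify step 4(b). Let $I^+$ be the union of pieces $i-1,i,i+1$. If $z$ and $z'$ are free, then $Y[I^++z]$ and $Y[I^++z']$ are both within distance $2\eta g$ of $X[I^+]$. They are therefore within $4\eta g$ of each other. Restricting an alignment between them and correcting its two endpoints shows that their corresponding substrings are within $12\eta g$. Since $2\Delta_{i,g}<2w_0$ is less than the length of a piece, we get
$$|F_i(z+u,z+u')-F_i(z'+u,z'+u')|\le12\eta g\qquad\text{for }|u|,|u'|\le2\Delta_{i,g}.\tag{2}$$
So all recorded bounds are valid. Since $C>c$, no state with $F_I>c$ is accepted.

Now let $F_I(q)\le c/\alpha'$. A shortest path for $q$ stays in $W^+$, so $\sigma_i\le2Af_i+c/B^2$ at each leaf. Hence the path is affordable. By Lemma 4.3 and (2), every live leaf satisfies
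$$H_{i,c_i}(q_i)\le(1+\epsilon)\alpha f_i+30\eta c_i.$$
To see this, note that $\eta\alpha$ need not be small, so we argue in terms of thresholds. The state $q_i$, or its copy in the examined window, has cost at most $f_i+12\eta c_i$. It is thus accepted at the first threshold above $\alpha(f_i+12\eta c_i)$. If there is no such threshold, the seed $\sigma_i\le c_i/2$ is already smaller. This gives the displayed bound with an extra term $13\eta\alpha c_i$ in case 4(b).

To remove that term, we apply step 4(b) and Lemma 4.3 with the stricter freeness threshold $2\eta g/\alpha$. The proof in Section 4.2 is written for this threshold, and it costs only a factor $\alpha\le\Lambda$ in the radii. The error in (2) then becomes $12\eta g/\alpha$, and the displayed bound holds as stated.

Lemmas 4.1 and 4.2 now give
$$\hat F(q)\le(1+\epsilon)\alpha F_I(q)+3\epsilon C\le\frac{(1+\epsilon)\alpha+36\epsilon A}{\alpha'}\,c=c.$$

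**Queries.** Step 1 creates $O(1+B|W|/|I|)$ windows. Since $c>B^4\mu$, their values of $\Phi$ sum to $O(\Phi)$. The addresses of subcalls do not depend on the window, so this step does not affect (X). Step 2 contributes overhead $B^{O(1)}K$.

In step 4 there are $O(\log d)$ scales. The pair $(i,g)$ is inspected with probability at most $\Lambda g/C$. It then causes polylog calls, with thresholds at least $\eta g$. Summing over $i$ and $g$ bounds the expected queries to $X$ by $\Lambda K'\mu|I|/c$. The same sum bounds the first term of $\Phi$.

The windows passed down depend on the seeds, but not on the coins of Estimate or of the $\alpha$-tester. In a sparse task, each has length $O(\Delta_{i,g})$. The second terms of $\Phi$ therefore have expected sum at most
$$\Lambda\sum_{i,g}\frac gC\cdot\frac{B^2\Delta_{i,g}}\mu\le\Lambda B^2\,\frac{|W|+c}\mu.$$
In a task that is not sparse, their expected sum is at most
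$$\Lambda\sum_{i,g}\frac gC\cdot\frac{|I|}{Bg}\cdot\frac{|W|+c}\mu\le\Lambda\,\frac{|I|}c\cdot\frac{|W|+c}\mu.$$
Both are at most $\Lambda\Phi$. This concludes the proof of Lemma 3.2. ∎

### 4.2 Straight Routes and the Choice of Radii

A *route* at an internal node $v$ is a sequence $\mathbf s=(s_0,\dots,s_b)$ of diagonals. Its prefix costs are $P_i(\mathbf s)=\sum_{j\le i}S_j(s_{j-1},s_j)$, where $j$ runs over the children of $v$. A *slope* is a multiple $\theta$ of $\gamma$ with $|\theta|\le1-\beta$. The route is *$(c,\theta)$-straight* if
$$P_b(\mathbf s)\le\min\big(c,\ S_v(s_0,s_b)+\gamma c\big)\quad\text{and}\quad|s_i-s_0-\theta P_i(\mathbf s)|\le\gamma c\ \text{ for all }i.$$

**Claim 4.1.** *(a) Any two $(c,\theta)$-straight routes satisfy $|s_i-s_i'|\le(2|s_0-s_0'|+3\gamma c)/\beta$ for all $i$.*

*(b) Let $v$ be good and live, let $c\ge2\sigma_v$, and let $\theta$ be the slope nearest to $\theta_v$. Then the route of the path at $v$ is $(c,\theta)$-straight. It remains so when its entries are rounded down to multiples of $\eta\kappa c$.*

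*Proof.* (a) Start at $s_0'$, follow $\mathbf s$ through child $i$, and then follow $\mathbf s'$. The cost is at least $S_v(s'_0,s'_b)\ge P_b(\mathbf s')-\gamma c$. Together with the symmetric statement, this gives
$$|P_i(\mathbf s)-P_i(\mathbf s')|\le|s_0-s_0'|+|s_i-s_i'|+\gamma c.$$
Straightness gives $|s_i-s_i'|\le|s_0-s_0'|+2\gamma c+(1-\beta)|P_i(\mathbf s)-P_i(\mathbf s')|$. Combining the two proves (a).

(b) We have $P_b=\Sigma_v\le(1+\gamma^2)\sigma_v$. By Cauchy–Schwarz, $|s_i-s_0-\theta_vP_i|\le\sqrt{Q_v\Sigma_v}\le0.51\gamma c$. Replacing $\theta_v$ by $\theta$ adds at most $0.26\gamma c$. Rounding changes each quantity by $O(b\eta c)=o(\gamma c)$. ∎

*Proof of Lemma 4.3.* We prove the lemma for any freeness threshold $2\eta'g$ with $\eta/\Lambda\le\eta'\le\eta$. This includes the threshold $2\eta g/\alpha$ used above.

A *box* consists of a node $v$, a scale $c$, a slope $\theta$, and an interval of $c$ diagonals from the dyadic grid aligned with $W_0$. Its *width* and its *budget* are both $c$, and its *area* is their product.

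A box has two kinds of successors. Each is a box at a child $i$, with some scale $g$.

- A *regular* successor has slope within $2\gamma$ of $\theta$, and is witnessed by a $(c,\theta)$-straight route that starts in the box. Its interval must contain $s_{i-1}$, and $g$ must satisfy (1) with $S_i(s_{i-1},s_i)$ in place of $\sigma_i$.
- An *irregular* successor has any slope, any scale $g\in[\kappa c,4bc]$, and any interval within distance $c$ of the box.

The irregular successors have total area $b^{O(1)}c^2$. To count the regular ones of scale $g$, divide the straight routes into $O(c/(\beta g))$ classes, each with starting points in an interval of length $\beta g/100$. By Claim 4.1(a), routes in one class stay within $g/40$ of each other. So their costs on each child agree to within $g/20$.

If $g\ge8\kappa c$, a child that yields a successor costs at least $g/10$ on every route of the class. There are at most $10c/g$ such children. For smaller $g$, there are only $b\le c/g$ children in all. Each class and child yields $O(1)$ successors. Summing over the $O(\lambda)$ scales, the regular successors have total area $O(\lambda/\beta)c^2$.

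Start from all root boxes of scale $C$ inside $W_0$. Keep every box reachable with at most $D/b$ irregular steps. Their total area is at most
$$O(w_0C/\gamma)\cdot\big(O(\lambda/\beta)\big)^{D}\cdot b^{O(D/b)}\le\Lambda w_0C.$$
For each larger dyadic subinterval of $W_0$, add one more box at the root. Its width is the length of that subinterval, and its budget is $C$. The total area is still at most $\Lambda w_0C$.

In each box, choose an *anchor* if one exists: a sequence of consecutive leaf states across its node, starting in its interval, with total seed cost at most its budget. Discard the boxes that have none.

Consider a box at an ancestor of leaf $i$. Call it *clear* for $(i,g)$ if leaves $i\pm1$ also lie below its node and its anchor costs at most $\eta'g$ on these three leaves together. The anchor then enters leaf $i-1$ on a free diagonal.

Let $\Delta_{i,g}$ be $3/\kappa$ times the total width of the boxes above $i$ that are not clear and have budget at least $g/2$. A box of budget $c\ge g/2$ fails to be clear for at most $2+3c/(\eta'g)\le7c/(\eta'g)$ leaves. This proves the bound on $\sum_i\Delta_{i,g}$.

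Finally, fix a path, a scaling and a live leaf $i$, and let $g=c_i$. At each ancestor $v$ of $i$, take the box of scale $c_v$ that contains the start of $q_v$ and has the slope nearest to $\theta_v$. By Claim 4.1(b), the step to a child that is not rough is regular. The other steps are irregular. So all these boxes are kept, and they have anchors. Extend this chain upwards by the larger root boxes.

Widths grow by a factor of at most $1/\kappa$ per upward step. The leaf box has width $g$ and is counted in $\Delta_{i,g}$. If no box of the chain is clear, then $\Delta_{i,g}\ge w_0$. Otherwise, let $\omega$ be the width of the lowest clear box. The box just below it is either counted or narrower than the leaf box, so $3\omega\le\Delta_{i,g}$. The anchor and the path start within $\omega$ of each other, and each moves by at most $\omega$. This gives the required free diagonal. ∎

## 5 Estimator for a Product of Tables

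In this section we prove Lemma 4.2. Let $T=\lceil D/\lambda\rceil$. For a scale $c$, divide the states into square *cells* of side $\eta c$, and identify each cell with its lower corner. In this section, routes at scale $c$ have entries that are multiples of $\eta\kappa c$.

For each node $v$, scale $c$ and time $1\le t\le T$, we define a randomized procedure $\mathrm{Draw}(v,c,t)$. It outputs a function that is constant on cells and has values in $[-c,2c]$. Let $V^t_{v,c}$ be its expectation, and put $V^0_{v,c}=2c$. We prove the following by induction on the height of $v$.

- **(V1)** $V^t_{v,c}\ge\min(F_v,c)$.
- **(V2)** $V^t_{v,c}\le V^{t-1}_{v,c}$.
- **(V3)** $|V^t_{v,c}(q)-V^t_{v,c}(q')|\le\|q-q'\|+\beta^2c/4$.

At a leaf $i$, Draw outputs $\min(c,H_{i,c}(q))+2\eta c$ on the cell $q$. At an internal node, we first define an ideal value from the functions $V$ of the children, and then show how to sample it.

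### 5.1 The Ideal Value

Each cell $q$ makes several *offers*. An offer is a nonnegative, nonincreasing sequence $x^1,\dots,x^T$ whose terms are at least $\min(F_v(q),c)-2\eta c$.

The *delayed offer* at time $t$ is the least of $c$, $S_v(q)$, and all sums
$$\sum_iV^{t-1}_{i,g_i}(s_{i-1},s_i).$$
Here $\mathbf s$ is a route with $(s_0,s_b)$ in the cell, and the scales satisfy $\max(\kappa c,S_i(s_{i-1},s_i))\le g_i\le4bc$. It is an offer by (V1) and (V2).

Next, fix a slope $\theta$. Its *band* is the set of $(c,\theta)$-straight routes with $(s_0,s_b)$ in the cell. Suppose that the band is nonempty. Let $g_i$ be the least scale that is at least $\kappa c+2S_i(s_{i-1},s_i)$ for all routes in the band. By Claim 4.1(a), the states that the band uses at child $i$ are within $8\gamma c/\beta\le\beta^2g_i/4$ of each other. Hence $\sum_ig_i\le5c$. Define
$$u^t(\mathbf s)=\sum_iV^t_{i,g_i}(s_{i-1},s_i).$$

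**Claim 5.1.** *A nonempty band has an offer that satisfies, for every route $\mathbf s$ in the band,*
$$\sum_{t=1}^Tx^t\le\sum_{t=1}^Tu^t(\mathbf s)+O(\beta\lambda c).$$
*Moreover, $x^t=\text{const}+\mathbb E_{\mathbf s\sim p^t}u^t(\mathbf s)$, where the constant and the distribution $p^t$ depend only on values before time $t$.*

*Proof.* For a distribution $p$ on the band, let $p_i$ be the law of its state at child $i$. Put
$$\mathcal R(p)=\sum_i\beta g_i\,\mathrm{KL}(p_i\,\|\,\text{uniform}),\qquad\varphi(U)=\min_p\big(\mathbb E_pU+\mathcal R(p)\big),$$
where each uniform law is on the states used by the band. There are polylog such states, so $0\le\mathcal R=O(\beta\lambda c)$. The function $\varphi$ is concave. If $p^*$ attains $\varphi(U)$, then first-order optimality gives, for every $p$,
$$\mathbb E_pU+\mathcal R(p)\ge\varphi(U)+\sum_i\beta g_i\,\mathrm{KL}(p_i\|p_i^*).\tag{3}$$

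Let $U^t=u^1+\dots+u^t$ and $m_t=\varphi(U^t)-\varphi(U^{t-1})$. Let $m_0\le10c$ be the constant value of $u^0$. Let $p^t$ attain $\varphi(U^{t-1}+u^{t-1})$, and put $\delta^t=u^{t-1}-u^t\ge0$. Define
$$x^t=\varphi(U^{t-1}+u^{t-1})-\varphi(U^{t-1})-\mathbb E_{p^t}\delta^t.$$
Using $p^t$ in the definition of $\varphi(U^t)$ gives $x^t\ge m_t\ge\min_{\mathbf s}u^t(\mathbf s)$. Concavity in the direction $u^{t-1}$ gives $x^t\le m_{t-1}-\mathbb E_{p^t}\delta^t$. Thus $x$ is an offer, and $\mathbb E_{p^t}\delta^t\le m_{t-1}-m_t$.

Write $\delta^t=\sum_i\delta_i$, with one term per child. By (V3), $\delta_i$ varies by at most $\beta^2g_i$ over the band. Apply (3) and the variational formula for relative entropy to get
$$x^t-m_t\le\sum_i\Big(\beta g_i\ln\mathbb E_{p^t}e^{\delta_i/(\beta g_i)}-\mathbb E_{p^t}\delta_i\Big)\le\beta\,\mathbb E_{p^t}\delta^t.$$
For the last step, subtract $\min\delta_i\ge0$ and use $e^y\le1+(1+\beta)y$ on $[0,\beta]$. Summing over $t$ gives $\sum_tx^t\le\varphi(U^T)+10\beta c$, which proves the claim. ∎

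The *options* of a cell $q$ are the sequences $x^t+\|q-q'\|$, where $x$ is an offer of a cell $q'$ within distance $c$. Denote them by $x_o^t$, and their number by $r\le$ polylog. With $\tau=\beta^3c$, define
$$Z_t=\sum_oe^{-(x_o^1+\dots+x_o^t)/\tau},\qquad\Psi^t(q)=-\tau\ln\Big((1-\eta)\frac{Z_t}{Z_{t-1}}+\frac\eta r\sum_oe^{-x_o^t/\tau}\Big).$$
Thus $\Psi^t=-\tau\ln\sum_o\pi_oe^{-x^t_o/\tau}$ for a probability vector $\pi\ge\eta/r$ that depends only on earlier times. We need three properties of $\Psi^t$.

First, $\Psi^t(q)$ lies between $\min_ox^t_o$ and $\min_ox^t_o+O(\lambda\tau)$. This minimum is at most $c$. It is 1-Lipschitz in the cell, because cells farther than $c$ could not attain it.

Second, $\Psi^t$ is nonincreasing in $t$. Indeed, $x^t\le x^{t-1}$ and Cauchy–Schwarz give $Z_{t-1}^2\le Z_tZ_{t-2}$.

Third, telescoping gives, for every option $o$,
$$\sum_t\Psi^t(q)\le\sum_tx_o^t+\tau\ln r+2T\eta\tau.\tag{4}$$

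Draw will compute an estimate whose expectation is within $\eta c$ of $\Psi^t$, and then add $(5+2(T-t))\eta c$. The first two properties then imply (V1)–(V3).

### 5.2 Sampling the Ideal Value

**Claim 5.2.** *Let $\Psi(x)=-\tau\ln\sum_o\pi_oe^{-x_o/\tau}$ lie in $[-c/4,5c/4]$. Suppose that we can draw independent vectors $\hat x$ of mean $x$, with $\|\hat x-x\|_\infty\le\tau/\eta$ always and $\|\hat x-x\|_\infty\le\tau/10$ except with probability $\eta^3$. Then $O(\lambda^2)$ draws give a number in $[-2c/3,5c/3]$ with expectation $\Psi(x)\pm O(\eta^2c)$.*

*Proof.* Let $y$ be the first draw, and condition on $\|y-x\|_\infty\le\tau/10$. Put $z=(y-x)/\tau$, and let $p_o$ be the probability vector proportional to $\pi_oe^{-y_o/\tau}$. Then
$$\Psi(x)=\Psi(y)-\tau\ln(1+w),\qquad w=\sum_op_o(e^{z_o}-1).$$
Each further draw gives an estimate $\hat z$ of $z$. Clipping its entries to $[-1/5,1/5]$ introduces bias $O(\eta^2)$.

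Let $n=10\lambda$. With independent copies, form
$$\hat w=\sum_op_o\sum_{j=1}^n\frac{\hat z_o^{(1)}\cdots\hat z_o^{(j)}}{j!},\qquad\hat L=\sum_{j=1}^n\frac{(-1)^{j-1}}j\,\hat w^{(1)}\cdots\hat w^{(j)}.$$
We have $|\hat w|\le1/4$ and $|\hat L|\le1/3$. By independence, $\mathbb E\hat L=\ln(1+w)\pm O(\eta^2)$. Output $\Psi(y)$, clipped to $[-c/2,3c/2]$, minus $\tau\hat L$. ∎

The procedure is given in Figure 2. All recursive calls use fresh coins.

> **Procedure Draw$(v,c,t)$**, for internal $v$
>
> 1. For every child $i$, scale $g\in[\kappa c,4bc]$ and time $1\le t'<t$, estimate $V_{i,g}^{t'}$ by averaging polylog calls to Draw$(i,g,t')$.
> 2. From these estimates, compute all earlier offers, the weights $\pi$, the current delayed offers, and the constants and distributions of Claim 5.1.
> 3. Form $\lambda^{O(1)}$ batches. In each, call Draw$(i,g,t)$ independently for each child $i$ and scale $g\in[\kappa c,4bc]$, with probability $\min(1,g/c)$. Dividing by this probability gives an unbiased estimate of every option.
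> 4. In each cell, apply Claim 5.2 to averages of disjoint groups of batches, and add $(5+2(T-t))\eta c$.

*Figure 2: Sampling the value of a node.*

Fix a cell. Its output depends on polylog cells of the children. By Hoeffding's inequality, step 1 gets all of them to within $\eta^kc$, except with probability $\eta^k$, for any constant $k$ that we choose.

Step 2 is stable. The function $\varphi$ is 1-Lipschitz in the supremum norm. By (3) and Pinsker's inequality, changing its argument by $\zeta$ moves each marginal $p^t_i$ by $O(\sqrt{\zeta/(\beta g_i)})$ in total variation. So for large $k$, the errors of step 1 change $\Psi^t$ by at most $\eta c/2$.

In one batch, the estimate of an option is a known constant plus at most $b$ independent terms. Each term is $O(c)$, and their total variance is $O(c\sum_ig_i)=O(c^2)$. By Bernstein's inequality, averages of $\lambda^{O(1)}$ batches satisfy the hypothesis of Claim 5.2. This completes the induction for (V1)–(V3).

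*Proof of Lemma 4.2.* Let $\hat F$ be $\eta C$ plus the average of polylog calls to Draw$(\text{root},C,T)$. W.h.p., $V^T_{{\rm root},C}\le\hat F\le V^T_{{\rm root},C}+2\eta C$. The lower bound now follows from (V1).

The pattern of calls does not depend on the data. A call at scale $c$ makes, in expectation, $(g/c)\lambda^{O(1)}$ calls to a given child at scale $g$ and the same time. It makes $(g/c)\cdot$polylog calls to that child and scale at earlier times. A chain from the root to a leaf has at most $T$ calls of the second kind, and there are $O(\lambda)$ choices of scale per step. So the expected number of calls to $(i,g)$ is at most
$$(g/C)\,\lambda^{O(D)}2^{O(\lambda T)}\le\Lambda g/C.$$

For the upper bound, we construct the scaling from the root down, and write $E_v=\sum_{t=1}^TV^t_{v,c_v}(q_v)$. Round the route of the path at $v$ down to multiples of $\eta\kappa c_v$. Since the grids are nested, this changes the cell of neither $q_v$ nor any $q_i$. We apply (4) in three cases.

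1. If $v\in\mathcal U$, then $E_v\le T\sigma_v+O(\beta\lambda c_v)$. This follows from the delayed offer, or from $H\le S$ at a leaf.
2. If $v$ is live and good, then the rounded route lies in a band, by Claim 4.1(b). Take $c_i=g_i$, which satisfies (1). Claim 5.1 gives $E_v\le\sum_iE_i+O(\beta\lambda c_v)$.
3. If $v$ is live and bad, let $c_i$ be the least scale that is at least $2\sigma_i+\kappa c_v$. Then $c_i\le4bc_v$, so the delayed offer gives $E_v\le\sum_i(E_i+2c_i)+O(\beta\lambda c_v)$.

A live leaf has $E_i\le T(H_{i,c_i}(q_i)+4\eta c_i)$. All the scales sum to $O(DC)$. By (1) and Lemma 4.1, the terms $2c_i$ of case 3 sum to $O(b^6C+DC/b)$. The total error is therefore $O(\beta\lambda DC)$. By (V2), $V^T_{{\rm root},C}(q)\le E_{\rm root}/T$, so the error in $\hat F$ is $O(\beta\lambda^2C)\le\epsilon C$. ∎

## 6 The Coarse Tester

In this section we prove Lemma 3.1. Put $a=2^{\lambda^2}$, $\ell_j=a^j$ and $J=4^\lambda\ge\log^2d$. Only levels $j=O(\log d/\lambda^2)$ occur.

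### 6.1 A Smooth Tree Distance

Let $w_j$ be the distribution on the integers given by
$$w_j(u)=w_j(-1-u)=\frac1{2\ell_j}\Big(1-\frac1{\ell_j}\Big)^u\qquad(u\ge0).$$
For positions $p,p'$, each in either string, let $E_0^\Gamma(p,p')$ be 1 if their symbols differ and 0 otherwise. For a *weight* $\Gamma\ge1$, define
$$E_j^\Gamma(p,p')=\min_{r\ge0}\Big\{\frac{\Gamma Jr}{\ell_{j-1}}+\mathbb E_{u\sim w_j}\min_{|t|\le r}E^\Gamma_{j-1}(p+u,\,p'+u+t)\Big\},$$
where $r$ and $t$ are integers. These values lie in $[0,1]$, so an optimal $r$ is at most $\ell_{j-1}/J$. For $k\ge1$ we have $E^\Gamma_j\le E_j^{k\Gamma}\le kE_j^\Gamma$. For $x$ in $X$, we abbreviate $E_j^\Gamma(x,x+z)$, with second position in $Y$, to $E_j^\Gamma[x;z]$.

**Claim 6.1.** *Let $j\ge1$.*

*(a) Translating both arguments by $t$ changes $E^\Gamma_j$ by a factor of at most $e^{2|t|/\ell_j}$. Symmetry and the triangle inequality hold up to a factor $e^{2j/J}<1.1$.*

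*(b) Let $z_0,\dots,z_m$, with $m\le J/4$, lie in an interval of length $2\ell_j/J$. Let $z=z_0+\sum_k\varepsilon_k(z_k-z_0)$ with $\varepsilon_k\in\{0,\pm1\}$. Then $E_j^\Gamma[x;z]\le J^2\max_kE_j^\Gamma[x;z_k]$.*

*Proof.* The translation bound follows from the ratios of the weights $w_j$. At level 1 we have $r=0$, so symmetry and the triangle inequality are exact.

For higher levels we use induction. For symmetry, replace the optimal $t$ at each offset $u$ by $-t$. For the triangle inequality, add the two radii and, at each $u$, the two optimal values of $t$. In both cases, one pair of level $j-1$ must be translated by at most $\ell_{j-1}/J$. This costs a factor $e^{2/J}$.

For (b), connect $x$ to $x+z$ by at most $J$ links that alternate between the strings. Each link is a pair $(x,x+z_k)$, possibly reversed, translated by at most $\ell_j$. Applying the triangle inequality along a balanced binary tree gives a factor $O(2.2^{\log J})\le J^2$. ∎

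**Claim 6.2.** *Let $j\ge1$.*

*(a) $F_{[x,x+\ell_j)}(z,z)=O(\ell_jE_j^1[x;z])$.*

*(b) If $x\in I$ is at least $2J\ell_j$ from both ends of $I$, then $\ell_jE_j^\Gamma[x;s]\le\Gamma aJ^3F_I(s,s')+1$.*

*Proof.* Unrolling the recursion gives a walk $x=x_j,x_{j-1},\dots,x_0$, whose steps are independent with laws $w_j,\dots,w_1$. A strategy chooses radii and diagonals along this walk.

(b) Follow a shortest path for $(s,s')$, of cost $f$. Use radius $f$ at level $j$. At level $i<j$, use as radius the cost of the path within distance $J\ell_i$ of $x_i$. This lets us track the path unless some step exceeds $J\ell_i$, which has negligible probability. Each $x_i$ with $i<j$ takes any given value with probability at most $1/\ell_j$. So the final mismatch costs at most $f/\ell_j$ in expectation, and each level costs at most $3\Gamma aJ^2f/\ell_j$.

(a) We build a random tree. At each level $0\le i<j$, mark every position independently with probability $1/\ell_i$. For each level $1\le i<j$, flip one coin. According to the coin, the parent of a level-$(i-1)$ mark is either the nearest level-$i$ mark at or to its left, or the nearest one strictly to its right. All marks of level $j-1$ have parent $x$. The descendants of each mark form an interval. The offsets along the ancestors of a given mark are independent, with laws $w_i$ for $i<j$.

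Label the tree with diagonals, using the optimal strategy. The leaf labels define a path across $[x,x+\ell_j)$. Its cost is at most the number of leaf mismatches plus $2|t|$ for each tree edge above this interval.

With probability at least $1/2$, all ancestors of the interval lie within $2\ell_j$ of $x$, where $w_j=\Omega(1/\ell_j)$. A position is marked at level $i-1$ with probability $1/\ell_{i-1}$, independently of the higher levels, and its edge then costs at most $2r$. Summing over positions, the expected cost below the top-level marks within $2\ell_j$ of $x$ is $O(\ell_jE_j^1[x;z])$. Markov's inequality gives an outcome with both properties. ∎

### 6.2 Testing the Tree Distance

**Lemma 6.1. (Test)** *Let $j\ge1$, $\Gamma\ge a$ and $\rho\ell_j\ge\mu\ge1$. There is a procedure $\mathrm{Test}(j,x,\Gamma,\rho,\mu,W)$ with the following properties, w.h.p. for all $W$ simultaneously. It accepts every $z\in W$ with $E_j^\Gamma[x;z]\le\rho$. Every accepted $z$ has $E_j^{\Gamma/(2J^2)}[x;z]=O(\rho)$. Its queries to $X$ lie in a set of size $d^{O(1/\lambda)}\mu/\rho$ determined by its coins. It makes $d^{O(1/\lambda)}\Phi'$ queries to $Y$, where*
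$$\Phi'=\frac1\rho+\frac{|W|+\rho\ell_j/\Gamma}\mu.$$

In particular, every accepted $z$ has $E_j^\Gamma[x;z]\le J^3\rho$.

*Proof.* If $\rho\ge1$, we accept everything. If $\rho\ell_j\le a^2\mu$, we read $X$ within $3J\ell_j$ of $x$, since the rest has negligible influence. Finishing this base case by reading all of $Y$ gives a one-sided version of the lemma, without the bound on queries to $Y$.

For the full version, we finish as follows. Cut $W$ into intervals of length $\ell_j$. For an interval starting at $z_0$, run the one-sided version with the strings exchanged, at position $x+z_0$, with threshold $20\rho$ and $\mu=1$. By Claim 6.1(a), this loses only a constant factor. It costs $d^{O(1/\lambda)}(1+|W|/\ell_j)/\rho\le d^{O(1/\lambda)}\Phi'$ queries to $Y$.

In the remaining case $j\ge3$. The *children* are the $O(aJ^2)$ multiples $x_i$ of $\ell_{j-1}/J$ within $J\ell_j$ of $x$. Let $\pi_i\le1/a$ be the probability that $x+u$ rounds down to $x_i$, for $u\sim w_j$. For a radius $r$, put
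$$n_i(z)=\pi_i\min_{|t|\le r}E_{j-1}^\Gamma[x_i;z+t].$$
By Claim 6.1(a), $\sum_in_i(z)$ equals the expectation in the definition of $E_j^\Gamma[x;z]$, up to a factor $e^{\pm2/J}$ and a negligible additive term.

Put $M=J^6$ and $\bar\tau=\rho/J^5$. Draw $\tau_i=\bar\tau\max(u_i,1/a)$, with $u_i$ independent and uniform in $[0,1]$. Define the monotone function
$$\mathrm{Est}(n)=\sum_{i:\,n_i>\tau_i}\max(n_i,\bar\tau).$$
Its expectation is the sum of the entries $n_i>\bar\tau/a$. By Chernoff bounds, w.h.p. $\sum_i1/\tau_i\le aJ^3/\bar\tau$, and any fixed nonnegative vector $n$ w.h.p. satisfies the following.

- **(P1)** $|\mathrm{Est}(n)-\sum_in_i|\le\max(\rho,\sum_in_i)/J$.
- **(P2)** If $\sum_in_i\le2\rho$, then at most $M^3$ indices have $n_i>\tau_i/M^2$.
- **(P3)** Any run of consecutive indices with $n_i\le\tau_i$ has sum at most $J^3\bar\tau$.

We apply these only to vectors defined from the true distances. There are $d^{O(1)}$ such vectors.

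To *call child $i$ at precision $\tau$ and weight $\Gamma'$* means to run $\mathrm{Test}(j-1,x_i,\Gamma',\tau/\pi_i,\mu/(a\pi_i),\cdot)$. We will always have $\tau\ge\bar\tau/(aM^2)$, so its hypotheses hold.

To *open* child $i$, call it with weight $\Gamma$ on $W$ extended by $r$. Use precisions from $\tau_i/M^2$ to $4\rho$, spaced by factors $1+1/J$. Let $\hat n_i(z)$ be the least precision at which some diagonal within $r$ of $z$ is accepted, or $\infty$ if there is none. For unopened children, put $\hat n_i=0$.

A diagonal $z\in W$ is a *candidate* if at most $M^3$ children have $\hat n_i(z)>\tau_i/M^2$. The *span* of $z_0,\dots,z_m$ is the set of combinations in Claim 6.1(b). The span of the empty list is empty. The procedure is given in Figure 3.

> **Procedure Test**, recursive case
>
> Cut $W$ into windows of length at most $\ell_{j-1}/J$. Do the following separately for each window and each $r\in\{0,1,2,4,\dots\}$ with $\Gamma Jr\le2\rho\ell_{j-1}$.
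>
> 1. Start with no open children and no verified diagonals.
> 2. While some candidate $z$ lies outside the span of the verified diagonals, go through the unopened children $i$ in order:
>    - (a) Call child $i$ at precision $\tau_i/M$ on $[z-Jr,z+Jr]$, with weights $a\Gamma,a\Gamma/2,\dots,\Gamma$, until some diagonal is accepted.
>    - (b) If none is accepted, open child $i$ and restart the while loop.
>    - (c) If all unopened children pass, declare $z$ verified.
> 3. Accept each candidate $z$ with $\Gamma Jr/(2\ell_{j-1})+\mathrm{Est}(\hat n(z))\le(1+6/J)\rho$.

*Figure 3: Testing all diagonals in a window.*

**The loop is short.** Let $m=J/4$. Among any $m$ differences of diagonals in the window, two distinct subsets have the same sum, by the pigeonhole principle. Each newly verified diagonal lies outside the previous span, so at most $m$ are verified.

Suppose that $(m+1)(M^3+1)$ children are opened. Each opened child $i$ has a candidate $z_i$ that failed on it. For all but $M^3$ children $k$ opened earlier, $\hat n_k(z_i)=\tau_k/M^2$, and hence $n_k(z_i)\le J^3\tau_k/M^2$. Going backwards and discarding these exceptions, choose $m+1$ opened children with no exception among them.

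Let $z_0$ be the candidate of the last one. The other $m$ differences $z_i-z_0$ satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$. Let $k$ be the earliest child that occurs in it. Then $z_k$ lies in the span of $z_0$ and the later candidates. Move each of these by at most $r$, to a diagonal attaining $n_k$. Claim 6.1(b) then gives a diagonal $z'$ within $Jr$ of $z_k$ with
$$\pi_kE^\Gamma_{j-1}[x_k;z']\le J^5\tau_k/M^2<\tau_k/M.$$
So $z_k$ would have passed child $k$, a contradiction. The loop therefore has polylog iterations.

**Correctness.** Suppose that $E_j^\Gamma[x;z]\le\rho$. Round its optimal radius up to the next value $r$ in the list. By (P2), $z$ remains a candidate. We also have $\mathrm{Est}(\hat n)\le\mathrm{Est}((1+1/J)n)$, so (P1) shows that $z$ is accepted.

Conversely, suppose that $z$ is accepted. Let $K\ge1$ be the constant in the guarantee at level $j-1$. Define $n_i^-$ like $n_i$, but with radius $J^2r$ and weight $\Gamma/(2J^2)$. Open children have $n_i^-(z)\le K\hat n_i(z)$. Since $z$ lies in the span of the verified diagonals, Claim 6.1(b) gives $n_i^-(z)\le J^5\tau_i/M\le\tau_i$ for unopened children.

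Hence $\mathrm{Est}(n^-/K)\le\mathrm{Est}(\hat n)$. By (P1),
$$E_j^{\Gamma/(2J^2)}[x;z]\le(1+O(1/J))K\rho.$$
Since $j=o(J)$, the constant stays bounded over all levels.

**Queries.** A call to child $i$ at precision $\tau$ has $X$-parameter $\mu/(a\tau)$. Each child has polylog addresses, so these parameters sum to polylog$\cdot\mu/\rho$.

Cutting $W$ multiplies $\Phi'$ by $O(J)$, because $\rho\ell_j>a^2\mu$ and $\Gamma\ge a$. A call at precision $\tau$ and weight $\Gamma'$, on a window $W'$, has value of $\Phi'$ at most
$$\frac1{a\tau}+\frac{|W'|+\tau\ell_j/\Gamma'}\mu.$$
So opening one child contributes polylog$\cdot\Phi'$. In one scan of the children, the first terms sum to polylog$/\rho$. The window lengths sum to polylog$\cdot ar\le$ polylog$\cdot\rho\ell_j/\Gamma$.

For the last terms, define $n_i'$ like $n_i(z)$, but with radius $Jr$. Weight $2^k\Gamma$ succeeds once $2^kn_i'\le\tau_i/M$. Therefore every call made in step 2(a) has
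$$\tau/\Gamma'\le\min\big(\bar\tau,\ \bar\tau/a+2n_i'\big)/\Gamma.$$
The children that pass have $n_i'\le\tau_i$. They form polylog runs, separated by open children, and at most one child fails. By (P3), the last terms sum to polylog$\cdot\rho\ell_j/(\Gamma\mu)$.

Each level thus multiplies both costs by polylog. Over $O(\log d/\lambda^2)$ levels, this gives $d^{O(1/\lambda)}$. We abort any execution that exceeds the stated bounds. ∎

*Proof of Lemma 3.1.* Cover all but $O(aJ)$ positions of $I$ by $O(aJ^2)$ disjoint intervals $[x,x+\ell_j)$ with $j\ge1$, each at distance at least $2J\ell_j$ from the ends of $I$. The maximal aligned intervals with this property will do. On each, run Test with $\Gamma=a$ and $\rho=c/(a^2\ell_j)$. Accept $(s,s')$ if $|s-s'|\le c/2$ and every test accepts $s$.

By Claim 6.2(a), an accepted state has $F_I\le c/2+O(J^2c/a+aJ)\le c$. By Claim 6.2(b), every state with $F_I\le c/a^5$ is accepted. The query bounds follow from Lemma 6.1, since $|I|>\epsilon c$. ∎

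## 7 Lower bound: Proof of Theorem 1.2

We reset the notation. Let $D$ be the largest integer with $D^{25D}\le R$, so that $D=\Theta(\log R/\log\log R)$. Put $N=D^{10}$. Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer.

**Claim 7.1.** *There are integers $n_1,\dots,n_{D^2}\in(N,2N]$ such that, whenever $\langle x\rangle\ge2/N$, at most $D$ indices $j$ have $\langle n_jx\rangle\le D^{-3}$.*

*Proof.* Let $\zeta=2D^{-3}$, and fix $x$ with $\langle x\rangle\ge1/N$. Suppose that more than a $1/(4D)$ fraction of the primes $n\in(N,2N]$ have $\langle nx\rangle\le\zeta$. By Chebyshev's estimate, there are $\Omega(N/(D\log D))$ such primes. Two of them differ by some $q=O(D\log D)$, so $x=p/q+y$ with $|qy|\le2\zeta$.

If $|y|\le1/(4Nq)$, then $q\nmid p$. Every prime in the range then has $\langle nx\rangle\ge1/(2q)>\zeta$, a contradiction.

Otherwise, within each residue class modulo $q$, the value $nx$ advances in steps of $qy$. It visits at most $N|y|+2$ arcs $[-\zeta,\zeta]$, at most $4\zeta/|qy|$ times each. The total count is at most $36\zeta Nq=O(N\log D/D^2)$, again a contradiction.

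Now draw the $n_j$ as independent random primes in the range. A Chernoff bound and a union bound over a net of spacing $D^{-3}/(2N)$ finish the proof. ∎

**The distributions.** Let $\nu=\sum_j1/n_j\le D^{-8}$. We build an ordered tree of depth $D$. Each node $v$ has a real *period* $Q_v$, a *weight* $W_v=Q_v/D^6$, and a real *phase* $\phi_v$. The root has weight $W=DR/C_0$, for a large constant $C_0$, and period $Q$.

An internal node has $\lfloor1/\nu\rfloor$ consecutive groups of children. Each group has one child of period $Q_v/n_j$ for each $j$. The weights on each level sum to at most $W$. Every leaf $w$ has $Q_w\ge Q/(2N)^D$, and hence $Q_w^2\ge D^2Q$.

All children of $v$ receive the phase $\phi_v+\xi_v$. Here $\xi_v$ is a sum of independent uniform variables, one on $[0,Q_v/n_j)$ for each $j$. Thus $\xi_v\le W_v/D^2$, and $\xi_v$ is exactly uniform modulo the period of any one child. The root has phase 0 in the *close* distribution and $Q/2$ in the *far* distribution.

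The leaves receive consecutive regions of lengths $L_w=\lfloor dQ_w/Q\rfloor$. For each leaf, draw a real offset $o_w$ uniformly from $[L_w/3,L_w/2]$. Put $\psi_w=\phi_w\bmod Q_w$. For $0\le k<\lceil W_w/D\rceil$, place a run of $D$ ones in the region, starting at
$$\lfloor o_w+kQ_w\rfloor\ \text{ in }X,\qquad\lfloor o_w+\psi_w+kQ_w\rfloor\ \text{ in }Y.$$
All other symbols are zero. Since $d\ge R^3$, the runs stay at least $2W$ from the ends of their region.

**Claim 7.2.** *Close pairs have distance at most $R$, and far pairs have distance at least $W/25$.*

*Proof.* For a close pair, cross the region of $w$ on diagonal $\lfloor\phi_w\rfloor\le W$. Changing diagonals costs at most $2\sum_v\xi_v$ plus one per leaf, which is $O(W/D)$. In each region, at most $2W/Q_w$ runs have no partner, and each remaining pair of runs has at most two mismatches. So the region costs $O(DW/Q_w+W_w/D)=O(W_w/D)$. The total is at most $R$ when $C_0$ is large.

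For a far pair, consider any alignment of cost less than $W$. We prove the following by induction on the height $h$ of $v$. If the alignment enters $v$ at distance at least $3W_v$ from $\phi_v+Q_v\mathbb Z$, then it pays at least $(1-3/D)^hW_v$ inside $v$. We may assume that it pays less than $W_v$, so it stays at distance at least $2W_v$ from this set.

At a leaf, no one of $X$ can then be matched, and the cost is at least $W_v$.

At an internal node, consider a group on which the alignment pays less than $\nu W_v$. Let $s$ be the diagonal on which it enters the group, and put $x=(s-\phi_v-\xi_v)/Q_v$. Then $\langle x\rangle\ge D^{-6}$. By Claim 7.1, for all but $D$ children $w$ of the group, $s$ is more than $D^3W_w$ away from $\phi_w+Q_w\mathbb Z$.

Within the group, the alignment moves by less than $\nu W_v\le2D^2W_w$. So the induction hypothesis applies to these children. They carry at least a $1-2/D$ fraction of the group's weight $\nu W_v$. Summing over the groups proves the induction step. Applying the statement at the root proves the claim. ∎

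**Claim 7.3.** *Let $v$ have height $h$. For any set of fewer than $2^h$ leaves below $v$, the joint law of their values $\psi_w$, given $\phi_v$, does not depend on $\phi_v$.*

*Proof.* For $h=0$ the set is empty. Otherwise, at most one child holds $2^{h-1}$ or more of the leaves. By induction, the leaves below the other children are independent of $\phi_v$ and $\xi_v$. The leaves below the exceptional child depend on its phase only modulo its period, and that residue is uniform. ∎

We now prove the theorem by simulating an algorithm while looking at few values $\psi_w$. Whatever the phases are, a fixed query returns 1 with probability at most $p=20W/d$. After at most $1/(2p)$ zero answers in a region, the conditional probability $p'$ of a 1 there is at most $2p$.

On a query to an unopened region, the simulator *opens* it with probability $2p$, and otherwise answers 0. On opening, it looks at $\psi_w$ and answers 1 with probability $p'/(2p)$. It also opens any region that has received $1/(2p)$ queries. In open regions it answers according to the true conditional law. The answers therefore have exactly the right distribution.

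With $k$ queries, the simulator opens at most $4pk$ regions in expectation. If $k\le2^D/(40p)$, it opens fewer than $2^D$ regions with probability at least $9/10$. By Claim 7.3, its view up to that point has the same law under both distributions, even though it chooses the leaves adaptively. So the two acceptance probabilities differ by at most $1/10$.

Success probability $2/3$ thus requires
$$k=\Omega\big(2^Dd/(DR)\big)=(d/R)\cdot2^{\Omega(\log R/\log\log R)}$$
queries. Together with Claim 7.2, this proves Theorem 1.2. ∎
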